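\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Navigation of a Quadratic Potential with Ellipsoidal Obstacles:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Paternain, and Ribeiro introduced a Hessian corrected version of the
Rimon-Koditschek dynamics. Their main theorem asserts that, for a large tuning
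parameter and under a mild condition on the target, these dynamics steer almost
every initial position to the target in any world of disjoint ellipsoids. In
this generality the assertion is false: a pinwheel of twenty-four thin ellipses
locks out every agent that starts outside it, for an open set of targets. We
give a short, self-contained proof of the corrected theorem. Obstacles are
avoided in every world, and almost every trajectory converges unless some
obstacles hide one another from the target in a cycle. This covers the original
theorem when its hypothesis is read as requiring flat Voronoi borders, and it
covers every world that admits the ordering on which the original proof rests.
The proof compares pairs of trajectories in polar coordinates and never locates
or linearizes an equilibrium.
\end{abstract}

\noindent\textbf{Keywords:} Path Planning; Obstacle Avoidance; Navigation
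Functions; Almost Global Convergence

\section{Introduction}\label{sec:intro}

A basic task in path planning is to bring an agent to the minimum of a potential
with a feedback law that keeps it clear of obstacles. In this paper we revisit
the guarantee given by \citet{KPR} for quadratic potentials and ellipsoidal
obstacles. We shorten its proof and correct its scope.

The navigation functions of \citet{KR} solve the problem from almost every
initial position when the obstacles are spheres. They continue to work for convex
obstacles that are curved enough, but a flat ellipsoid can create a spurious
minimum \citep{PKR}. To remove this limitation, \citet{KPR} let each obstacle
repel the agent from its center. Their Theorem~1 asserts almost global
convergence for all eccentricities, and their field has since been used as a
building block for second order systems \citep{ST}. Their proof, the only one we
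know, has six lemmas and two corollaries. It orders the Voronoi cells of the
obstacles, builds a pyramid behind each obstacle, and estimates a Jacobian inside
the pyramid.

The theorem cannot be proved in the generality in which it was announced, because
an agent can be handed from one obstacle to the next forever
(Theorem~\ref{thm:counter}). We prove that, apart from a null set of initial
positions, this is the only way to fail, and that it requires a cycle of
obstacles each of which partly hides the previous one from the target
(Theorem~\ref{thm:main}). The proof needs no partition of the workspace and no
stable manifold theorem. Its main step is one differential inequality, which
shows that the trajectories stuck behind an obstacle lie on a Lipschitz curve.

Several ingredients are borrowed. The boundary computation in
Lemma~\ref{lem:safe}, the use of the distance to the target and of the angle
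about an obstacle as Lyapunov functions, and the plan of treating obstacles one
at a time come from \citet{KPR}. Those authors also considered cycles. An early
arXiv version of their paper notes that cycling was not excluded for a previous
variant of the dynamics, and a commented-out passage in their source file
mentions an acyclic graph hypothesis. \citet{BBD} reduce the avoidance of an
ellipsoid to motion on a sphere, and observe that their hybrid law, like the
Bug~0 algorithm, can fail in some configurations. The comparison of two
trajectories is a form of the classical cone condition of invariant manifold
theory \citep[Section 6.2]{KH}. Proposition~\ref{prop:acyclic}(c) is the
visibility argument of \citet{E}. Our proofs do not invoke any result of these
works.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:field} states
the dynamics and the results. Section~\ref{sec:proof} contains the whole
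convergence proof and Section~\ref{sec:counter} the counterexample.
Section~\ref{sec:conclusion} concludes, and the appendix compares our hypothesis
with that of \citet{KPR}.

\section{Potential, Obstacles, \& Occlusion}\label{sec:problem}

The workspace is a compact set $\X=\{x\in\R^n:\beta_0(x)\ge0\}$, where $\beta_0$
is a concave quadratic function. We take $n\ge2$, since on a line an obstacle
cannot be passed. The potential is
$f_0(x)=\frac12(x-x^*)^\top Q(x-x^*)$ with $Q$ positive definite, and $x^*$ is the
target. There are $m\ge1$ obstacles $\Oc_1,\dots,\Oc_m$, and the free space is
$\F=\X\setminus\bigcup_i\Oc_i$. As in \citet{KPR}, we work in the following
setting.

\begin{assumption}[Ellipsoidal world]\label{as:world}
Each obstacle is a set $\Oc_i=\{x:\beta_i(x)\le0\}$, where
\begin{equation}
\beta_i(x)=\tfrac12(x-x_i)^\top A_i(x-x_i)-\tfrac12r_i^2,
\end{equation}
$A_i$ is positive definite, and $r_i>0$. The obstacles are pairwise disjoint and
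lie in the interior of $\X$, and $x^*\in\F$.
\end{assumption}

An agent that starts at $x_0\in\F$ navigates successfully if
\begin{equation}\label{eq:goal}
x(t)\in\F\ \text{ for all }t\ge0
\qquad\text{and}\qquad
\lim_{t\to\infty}x(t)=x^*.
\end{equation}

\subsection{The Occlusion Graph}

Let $S_i=\conv(\Oc_i\cup\{x^*\})$, which is the union of the segments joining
$\Oc_i$ to the target. The \emph{occlusion graph} $\G$ has vertices $1,\dots,m$
and edges
\begin{equation}
i\to j\quad\Longleftrightarrow\quad i\ne j\ \text{ and }\ S_i\cap\Oc_j\ne\emptyset .
\end{equation}
Thus $i\to j$ when $\Oc_j$ hides part of $\Oc_i$ from the target.

Fix $\delta>0$ so that $2\delta$ is smaller than the distance between any two
obstacles, the distance from any obstacle to $\partial\X$, and every nonzero
distance $\dist(S_i,\Oc_j)$. The agent \emph{visits} $\Oc_i$ at time $t$ if
$\dist(x(t),\Oc_i)\le\delta$. It visits at most one obstacle at a time. Its
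\emph{itinerary} is the list of obstacles it visits, in order, with consecutive
repetitions merged.

\section{The Curvature Corrected Field}\label{sec:field}

\subsection{Navigation Dynamics}

Write $\beta=\prod_{i=1}^m\beta_i$, and let $\bar\beta_i$ be the same product
without the factor $\beta_i$. The dynamics of \citet{KPR}, with parameter $k>0$,
are
\begin{equation}\label{eq:dyn}
\dot x=g(x):=-\beta(x)\,(x-x^*)+\frac{f_0(x)}{k}\sum_{i=1}^m\bar\beta_i(x)\,(x-x_i).
\end{equation}

\subsection{Convergence Guarantees}

Theorem~1 of \citet{KPR} asserts that there is a $K$ such that, for every $k>K$,
\eqref{eq:goal} holds for almost every $x_0\in\F$. Its one further hypothesis,
their Assumption~2, asks that the target lie off the hyperplanes that carry the
borders of generalized Voronoi cells. Voronoi borders between ellipsoids are
usually curved, so this can be read in two ways.\footnote{The displayed
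definition of a border in \citet{KPR} asks that $\|x-p\|=\|x-q\|$ for \emph{all}
$p\in\Oc_i$ and $q\in\Oc_j$. Taken literally, it makes every border empty and the
hypothesis void. Theorem~\ref{thm:counter} refutes that reading as well.}
\begin{itemize}
\item[(T)] \emph{A condition on the target.} The point $x^*$ lies on none of the
maximum margin hyperplanes that separate two obstacles. (A hyperplane of maximum
margin between $x^*$ and an obstacle never contains $x^*$.)
\item[(V)] \emph{A condition on the obstacles too.} Let $\Cc_i$ be the set of
points of $\X$ that are at least as close to $\Oc_i$ as to $x^*$ and to every
other obstacle. Each border $\Cc_i\cap\Cc_j$, $1\le i<j\le m$, lies in a
hyperplane that misses $x^*$.
\end{itemize}
Reading (T) is the announced one. The abstract and Remark~1 of \citet{KPR}
describe a mild condition that excludes only a null set of targets. Our main
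result assumes neither (T) nor (V).

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:world} hold. There is a $K$ such that the following is
true for every $k>K$. Every solution of \eqref{eq:dyn} with $x_0\in\F$ stays in
$\F$ for all $t\ge0$. For almost every $x_0\in\F$, either $x(t)\to x^*$ or the
itinerary is an infinite walk in $\G$. In particular, if $\G$ has no directed
cycle, then \eqref{eq:goal} holds for almost every $x_0\in\F$.
\end{theorem}

The proof, given in Section~\ref{sec:proof}, has three steps.
\begin{itemize}
\item The field points into $\F$ along its boundary (Section~\ref{sec:safe}).
\item Between obstacles the agent heads almost straight for the target, so its
itinerary follows the edges of $\G$ (Section~\ref{sec:order}).
\item The trajectories that visit at most one obstacle and fail to converge lie on
finitely many Lipschitz curves (Section~\ref{sec:around}).
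\end{itemize}

The next two statements settle the original theorem under both readings.

\begin{proposition}\label{prop:acyclic}
Under Assumption~\ref{as:world}, the graph $\G$ has no directed cycle in each of
the following cases.
\begin{itemize}
\item[(a)] Condition {\rm(V)} holds.
\item[(b)] After renumbering the obstacles, there are closed sets
$W_1,\dots,W_m$ such that $W_\ell$ contains a neighborhood of $\Oc_\ell$, $W_\ell$
misses $\Oc_j$ for $j>\ell$, and $W_\ell\cap\F$ is forward invariant under
\eqref{eq:dyn} for all large $k$.
\item[(c)] There are functions $\pi_i(x)=\|x-s_i\|^2-\omega_i$ such that
$\pi_i<\pi_j$ on $\Oc_i$ whenever $j\ne i$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:acyclic}.
\end{proof}

\begin{theorem}\label{thm:counter}
There is a planar world with $24$ obstacles that satisfies
Assumption~\ref{as:world} and {\rm(T)} and in which, for every sufficiently large
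$k$, no solution of \eqref{eq:dyn} starting in a fixed nonempty open subset of
$\F$ converges to $x^*$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:counter}.
\end{proof}

\begin{remark}
Under (V) the original theorem follows in full from Theorem~\ref{thm:main} and
case (a). Under (T) it is false. The original argument needs flat borders in its
Lemma~2 and nearest point cells in its Lemma~3, and in general one cannot have
both. Case (b) is what that Lemma~3 would provide, with $W_\ell$ the union of the
target's cell and the first $\ell$ obstacles with their cells. Hence
Theorem~\ref{thm:main} applies whenever that ordering exists, however the cells
are defined. Case (c) allows any eccentricity and any target. It holds when the
obstacles lie inside distinct cells of an ordinary Voronoi diagram, or inside
disjoint balls.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

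Translate so that $x^*=0$ and put $\eps=1/k$. The letter $C$ denotes constants
that depend neither on $k$ nor on the trajectory. We ask finitely many times that
$\eps$ be small, and these requests determine $K$. On $\F$ define
\begin{equation}\label{eq:h}
h(x):=\frac{g(x)}{\beta(x)}=-x+\eps f_0(x)\sum_{i=1}^m\frac{x-x_i}{\beta_i(x)}.
\end{equation}
For $\gamma>0$ let $\F_\gamma$ be the set of points of $\X$ at distance at least
$\gamma$ from every obstacle. There $\beta_1,\dots,\beta_m$ are bounded away from
zero, so
\begin{equation}\label{eq:far}
\|h(x)+x\|\le C_\gamma\,\eps\,\|x\|^2\qquad\text{for }x\in\F_\gamma .
\end{equation}

\subsection{Invariance of the free space}\label{sec:safe}

\begin{lemma}\label{lem:safe}
For small $\eps$, each solution of \eqref{eq:dyn} that starts in $\F$ stays in a
compact subset of $\F$.
\end{lemma}

\begin{proof}
On $\partial\Oc_i$ we have
$\nabla\beta_i^\top g=\eps f_0\bar\beta_ir_i^2>0$. By compactness,
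$\dot\beta_i>0$ on $\{0\le\beta_i\le\sigma\}$ for some $\sigma>0$, which may
depend on $k$. Hence $\beta_i(x(t))\ge\min\{\sigma,\beta_i(x_0)\}$.

Since $\X$ is compact, $H=-\nabla^2\beta_0$ is positive definite. For
$x\in\partial\X$, Taylor's formula gives
$-\nabla\beta_0(x)^\top x=\beta_0(0)+\frac12x^\top Hx\ge\frac12x^\top Hx$. As
$\partial\X\subset\F_\delta$, \eqref{eq:far} yields $\dot\beta_0>0$ on
$\partial\X\setminus\{0\}$ for small $\eps$. The origin is an equilibrium, so no
solution leaves $\X$.
\end{proof}

Along each trajectory $\beta$ therefore stays between two positive constants. So
$g$ and $h$ have the same forward trajectories, up to a reparametrization of
$[0,\infty)$. For the rest of this section we follow $\dot x=h(x)$.

\subsection{Passing from one obstacle to the next}\label{sec:order}

\begin{lemma}\label{lem:walk}
For small $\eps$, every itinerary is a walk in $\G$.
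\end{lemma}

\begin{proof}
Suppose the agent visits $\Oc_i$ at time $t_0$, and let $t_1$ be the first later
time at which it visits another obstacle $\Oc_j$. Let $p$ be the point of the
convex set $S_i$ nearest to $x$, and let $d=\|x-p\|$. Since $0\in S_i$, we have
$(x-p)^\top(0-p)\le0$, that is, $(x-p)^\top x\ge d^2$. At any time in $[t_0,t_1]$
with $d\ge\delta$ the agent is in $\F_\delta$, so by \eqref{eq:far}
\[
\dot d=\frac{(x-p)^\top h(x)}{d}\le-d+C\eps<0
\]
for small $\eps$. As $d(t_0)\le\delta$, it follows that $d(t_1)\le\delta$. Thus
$\dist(S_i,\Oc_j)\le2\delta$, and $i\to j$ by the choice of $\delta$.
\end{proof}

\subsection{Navigating around the last obstacle}\label{sec:around}

Let $Z_i$ be the set of points of $\F$ whose trajectories visit no obstacle other
than $\Oc_i$ and do not converge to $0$.

\begin{lemma}\label{lem:curve}
For small $\eps$, the set $Z_i$ is a Lipschitz image of a subset of $\R$. In
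particular it has measure zero.
\end{lemma}

\begin{proof}
The linear change of variables $x\mapsto A_i^{1/2}x/r_i$ preserves the form of
\eqref{eq:h} and turns $\Oc_i$ into a unit ball. Its center $c$ satisfies
$\|c\|>1$. In the new variables write
\[
x=c+\rho u,\qquad \|u\|=1,\qquad 1<\rho\le R,\qquad a=c^\top u,
\]
where $R$ is the largest distance from $c$ to a point of $\X$. Since
$\beta_i=\frac12r_i^2(\rho^2-1)$,
\[
h=-x+\eps\,\frac{\phi^2}{\rho-1}\,u+\eps e,
\qquad
\phi=\sqrt{\frac{2\rho f_0}{r_i^2(\rho+1)}},
\qquad
e=f_0\sum_{j\ne i}\frac{x-x_j}{\beta_j}.
\]
Put $e_1=u^\top e$ and $e_2=(e-e_1u)/\rho$. The radial and angular parts of the
dynamics are
\begin{equation}\label{eq:polar}
\dot\rho=-\rho-a+\eps\,\frac{\phi^2}{\rho-1}+\eps e_1,
\qquad
\dot u=\frac{au-c}{\rho}+\eps e_2 .
\end{equation}
Trajectories from $Z_i$ stay in a fixed compact set that misses the other
obstacles, and $\sqrt{f_0}$ is a norm. Hence, on the part of that set where
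$\rho\ge1$, the functions $\phi$, $e_1$, $e_2$ are bounded and Lipschitz in
$(\rho,u)$. They do not depend on $\eps$. Fix $b\in(1,\|c\|)$ so close to $\|c\|$
that
\[
\eta:=\sqrt{2\|c\|(\|c\|-b)}\le\frac1{2R}.
\]

\emph{Step 1: along a trajectory from $Z_i$, $a>b$ at all times.}
Whenever $|a|\le b$, \eqref{eq:polar} gives
\[
\dot a\le-\frac{\|c\|^2-b^2}{R}+C\eps ,
\]
and the right side is a negative constant for small $\eps$. So if $a\le b$ at some
time, then $a\le-b$ from some time on. From then on $\dot\rho\ge b-\rho-C\eps$,
so for small $\eps$ we eventually have $\rho\ge(1+b)/2>1$. The agent then stays in
$\F_\gamma$ for a $\gamma>0$ that does not depend on $\eps$. There \eqref{eq:far}
gives $\frac{d}{dt}\|x\|^2\le-\|x\|^2$ for small $\eps$. Thus $x(t)\to0$, contrary
to the definition of $Z_i$.

\emph{Step 2: on $Z_i$, the direction $u$ is a Lipschitz function of $\rho$.}
Take two trajectories $(\rho,u)$ and $(\tilde\rho,\tilde u)$ from $Z_i$. Write
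$\Delta\rho=\rho-\tilde\rho$, and likewise for other quantities, and set
\[
\Phi=\|\Delta u\|^2-(\Delta\rho)^2,\qquad E=\|\Delta u\|^2+(\Delta\rho)^2 .
\]
By Step 1, the vectors $\|c\|u$ and $\|c\|\tilde u$ are within $\eta$ of $c$.
Since $u+\tilde u$ is orthogonal to $\Delta u$,
\begin{equation}\label{eq:da}
|\Delta a|=\Big|\Big(c-\|c\|\,\frac{u+\tilde u}{2}\Big)^{\!\top}\Delta u\Big|
\le\eta\,\|\Delta u\| .
\end{equation}
The singular term in \eqref{eq:polar} is controlled by the inequality of
arithmetic and geometric means. With $s=\rho-1$ and $\tilde s=\tilde\rho-1$,
\begin{equation}\label{eq:amgm}
(s-\tilde s)\Big(\frac{\phi^2}{s}-\frac{\tilde\phi^2}{\tilde s}\Big)
=\phi^2+\tilde\phi^2-\Big(\phi^2\,\frac{\tilde s}{s}+\tilde\phi^2\,\frac{s}{\tilde s}\Big)
\le(\phi-\tilde\phi)^2\le CE .
\end{equation}
From \eqref{eq:polar}, \eqref{eq:amgm}, and the identities
$u^\top\Delta u=-\tilde u^\top\Delta u=\frac12\|\Delta u\|^2$, we obtain
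\begin{align*}
\frac12\frac{d}{dt}\|\Delta u\|^2
&\ge\frac12\Big(\frac a\rho+\frac{\tilde a}{\tilde\rho}\Big)\|\Delta u\|^2
+\frac{\Delta a\,\Delta\rho}{\rho\tilde\rho}-C\eps E,\\
\frac12\frac{d}{dt}(\Delta\rho)^2
&\le-(\Delta\rho)^2-\Delta a\,\Delta\rho+C\eps E .
\end{align*}
Subtract the second line from the first. We have $a,\tilde a>1$ and
$1<\rho,\tilde\rho\le R$, and \eqref{eq:da} gives
$2|\Delta a\,\Delta\rho|\le\eta E$. Hence, for small $\eps$,
\begin{equation}\label{eq:cone}
\frac12\dot\Phi\ge\Big(\frac1R-\eta-C\eps\Big)E\ge\frac{E}{4R}\ge\frac{\Phi}{4R}.
\end{equation}
If $\Phi(0)$ were positive, $\Phi$ would grow exponentially, whereas $\Phi\le4$.
So any two points of $Z_i$ satisfy $\|u-\tilde u\|\le|\rho-\tilde\rho|$. Therefore
$Z_i$ is the image of a subset of $(1,R]$ under a Lipschitz map
$\rho\mapsto c+\rho\,u(\rho)$. Since $n\ge2$, it has measure zero.
\end{proof}

We can now conclude. Lemma~\ref{lem:safe} gives the invariance of $\F$, and by
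Lemma~\ref{lem:walk} every itinerary is a walk in $\G$. Suppose that a trajectory
has a finite itinerary and does not converge to $0$. Then $x(N)\in Z_i$ for some
integer $N\ge0$ and some $i$. So $x_0\in\bigcup_{i,N}\psi_N^{-1}(Z_i)$, where
$\psi_N$ is the time $N$ map of $h$. The field $h$ is smooth off the obstacles, so
each $\psi_N$ is a diffeomorphism between open sets, and the union has measure
zero by Lemma~\ref{lem:curve}. Finally, a finite graph with no directed cycle has
no infinite walk. This proves Theorem~\ref{thm:main}. \qed

\section{A World with a Cycle}\label{sec:counter}

In this section we prove Theorem~\ref{thm:counter}. We arrange thin ellipses in a
pinwheel around the target, and close each gap between neighbors with a segment
that the agent can cross only outward.

\subsection{The Pinwheel}

Let $T$ be the counterclockwise rotation of $\R^2$ by $15^\circ$. For
$j=1,\dots,24$, with indices taken modulo $24$, define
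\[
\Oc_j=T^{j-1}\Big\{(\xi,\zeta):\frac{(\xi-1)^2}{w^2}+(\zeta-1)^2\le1\Big\},
\]
where $w\in(0,\frac12)$ is chosen below. The center, the outer tip, and the major
axis of $\Oc_j$ are
\[
x_j=T^{j-1}(1,1),\qquad p_j=T^{j-1}(1,2),\qquad I_j=T^{j-1}\big(\{1\}\times[0,2]\big).
\]
Call the segment $L_j=[p_j,x_{j+1}]$ a \emph{gate}. Note that
$x_2=(\sqrt2/2,\sqrt6/2)$.

The axes $I_j$ are pairwise disjoint. Indeed, $\|(1,\zeta)\|$ is strictly
increasing for $\zeta\ge0$, so each circle about the origin meets $I_1$ at most
once, and the $24$ rotations of that point are distinct.

The polar angles of $x_1$, $x_2$, and $p_1$ are $45^\circ$, $60^\circ$, and
$\arctan2\in(60^\circ,64^\circ)$. So the points of $L_1$ have angles in
$[60^\circ,64^\circ)$, and the gates are pairwise disjoint. The points of $L_1$
have norm at least $\sqrt2$, because $p_1^\top x_2>2=\|x_2\|^2$. The points of
$I_j$ with norm at least $\sqrt2$ have angles in
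$[45^\circ,64^\circ)+(j-1)15^\circ$. Hence $L_1$ meets no axis other than $I_1$ and
$I_2$.

Each $\Oc_j$ lies within distance $w$ of $I_j$. We can therefore fix $w$ so small
that the obstacles are pairwise disjoint and each gate $L_j$ meets no obstacle
other than $\Oc_j$ and $\Oc_{j+1}$. Let $\X$ be any disc about the origin of
radius at least $3$, let $Q$ be any positive definite matrix, and let
$\|x^*\|<1/10$. Then Assumption~\ref{as:world} holds. Condition (T) excludes only
finitely many lines, so it holds for almost all of these targets.

\subsection{The Gates Are Crossed in One Direction}

Orient $L_1$ from $p_1$ to $x_2$. The vector
$\nu=(\sqrt6/2-2,\;1-\sqrt2/2)$ is normal to $L_1$, points to its right, and has
norm less than $1$. For $x\in L_1$ we have $\nu^\top x=\nu^\top p_1$, and so
\[
\nu^\top(x-x_2)=0,\qquad
\nu^\top(x-x_1)=1-\tfrac{\sqrt2}{2}>0,\qquad
\nu^\top(x^*-x)\ge\sqrt2-\tfrac{\sqrt6}{2}-\tfrac1{10}>0.08 .
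\]
The functions $\beta_3,\dots,\beta_{24}$ are bounded away from zero on $L_1$. Thus,
for all large $k$ and all $x\in L_1\cap\F$,
\begin{equation}\label{eq:gate}
\frac{\nu^\top g(x)}{\beta(x)}
=\nu^\top(x^*-x)+\frac{f_0(x)}{k}\sum_{j=1}^{24}\frac{\nu^\top(x-x_j)}{\beta_j(x)}
\ge0.08-\frac Ck>0 .
\end{equation}
The same estimate holds on $L_j$ with $T^{j-1}\nu$ in place of $\nu$. So a
trajectory that meets a gate crosses it transversally from left to right.

Consider the closed oriented polygon
$\Gamma=x_1p_1x_2p_2\cdots x_{24}p_{24}x_1$. It lies in the annulus
$\sqrt2\le\|x\|\le\sqrt5$, and the polar angle gains $15^\circ$ along each piece
$x_jp_jx_{j+1}$. Its winding number is therefore $1$ about every point with
$\|x\|<\sqrt2$, and $0$ about every point with $\|x\|>\sqrt5$.

The edges $[x_j,p_j]$, and with them all the vertices, lie in the obstacles. By
Lemma~\ref{lem:safe}, a trajectory can meet $\Gamma$ only at an interior point of
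a single gate. By \eqref{eq:gate} it does so at isolated times, and each crossing,
being from left to right, lowers the winding number of $\Gamma$ about $x(t)$ by
one. If $\|x_0\|>\sqrt5$, this number starts at $0$ and can never become $1$. Hence
$\|x(t)\|\ge\sqrt2$ for all $t\ge0$, and $x(t)$ does not converge to $x^*$. This
proves Theorem~\ref{thm:counter}. \qed

\section{Conclusions}\label{sec:conclusion}

For large $k$, the Hessian corrected dynamics avoid all obstacles, and no single
ellipsoid, however flat, can trap more than a null set of initial positions.
Convergence from almost everywhere follows when the occlusion graph is acyclic.
That hypothesis cannot be dropped, nor replaced by a generic choice of the target.
We do not claim that it is necessary, since an agent need not follow a cycle that
is present in $\G$. We have not determined which cycles trap a set of positive
measure.

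\appendix
\section{Proof of Proposition \ref{prop:acyclic}}\label{app:acyclic}

Take $x^*=0$. In each case we find a quantity that decreases strictly along every
edge of $\G$.

\medskip\noindent\emph{Case (a).}
Let $B_{\ell\ell'}=\Cc_\ell\cap\Cc_{\ell'}$, and let $H_{\ell\ell'}$ be a
hyperplane that contains it and misses $0$. We first show that if $B_{\ell\ell'}$
contains a nonempty relatively open subset $U$ of $H_{\ell\ell'}$, then $\Oc_\ell$
and $\Oc_{\ell'}$ are mirror images in $H_{\ell\ell'}$. (This also shows how
strongly (V) restricts the obstacles.)

For $z\in U$ let $y(z)\ne y'(z)$ be the points of $\Oc_\ell$ and $\Oc_{\ell'}$
nearest to $z$. Differentiating $\dist(z,\Oc_\ell)^2=\dist(z,\Oc_{\ell'})^2$ along
$U$ shows that $y-y'$ is orthogonal to $H_{\ell\ell'}$. The two points are
equidistant from $z$, so they are mirror images and lie off $H_{\ell\ell'}$. Then
$z$ is the only point of $H_{\ell\ell'}$ on the normal line to $\partial\Oc_\ell$
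at $y(z)$. So the continuous map $y:U\to\partial\Oc_\ell$ is injective, and its
image is open by invariance of domain. An ellipsoid is determined by an open piece
of its boundary, and the claim follows. In particular, $H_{\ell\ell'}$ is the
perpendicular bisector of $x_\ell$ and $x_{\ell'}$, and each of the two cells lies
on the side of its own center.

Now let $i\to j$. Some ray from $0$ meets $\Oc_j$ and then $\Oc_i$. Every nearby
ray contains a point $q$ strictly closer to $\Oc_j$ than to the target and the
other obstacles, followed by a point $p$ with the same property for $\Oc_i$. Since
$0\notin H_{\ell\ell'}$, the rays that meet the boundary of $B_{\ell\ell'}$
relative to $H_{\ell\ell'}$ form a nowhere dense set. Choose a nearby ray that
avoids all these boundaries.

The set of points at least as close to $0$ as to every obstacle is convex and
contains $0$ but not $q$. So it misses $[p,q]$, and this segment is covered by
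$\Cc_1,\dots,\Cc_m$. The segment meets each $H_{\ell\ell'}$ at most once. On the
way from $p$ to $q$ it therefore changes cell finitely often, each time at a
relative interior point of a border. A change from $\Cc_\ell$ to $\Cc_{\ell'}$
crosses the bisector of the two centers into the side of $x_{\ell'}$. The origin
lies farther along the same line, so $\|x_{\ell'}\|<\|x_\ell\|$. Hence
$\|x_j\|<\|x_i\|$.

\medskip\noindent\emph{Case (b).}
Suppose $i\to j$ with $j>i$. A segment from $\Oc_i$ to $0$ meets $\Oc_j$, so
somewhere along it an obstacle $\Oc_\ell$ is followed directly by an obstacle
$\Oc_{\ell'}$ with $\ell'>\ell$. Take $y\in W_\ell$ on the free part of the segment
between them. By \eqref{eq:far} and continuous dependence, the solution of
$\dot x=h(x)$ from $y$ tends to $\exp(-t)\,y$ as $\eps\to0$, for each $t$ before
that point reaches $\Oc_{\ell'}$. The closed set $W_\ell$ thus contains all these
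points, and so it meets $\Oc_{\ell'}$. This contradiction shows that every edge
lowers the index.

\medskip\noindent\emph{Case (c).}
If $i\to j$, some $q\in\Oc_j$ lies on a segment from a point $p\in\Oc_i$ to $0$.
The affine function $\pi_i-\pi_j$ is negative at $p$ and positive at $q$, so it is
positive at $0$. Hence $\pi_j(0)<\pi_i(0)$. \qed

\end{document}
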